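# An elementary proof of the asymptotic normality of the second-order parameter estimator under random truncation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Haouas, Necir and Brahimi introduced an estimator of the second-order parameter for randomly right-truncated Pareto-type data. They derived its consistency, Wiener representation and asymptotic normality from a weighted Gaussian approximation of the tail product-limit process. We prove all three assertions without empirical process theory and without any limit theorem for the product-limit estimator. A binomial inequality replaces the estimated weights by the true ones, after which the classical central limit theorem applies. No second-order condition on the truncating distribution is needed. The computation also corrects several constants in the original statement.

**Keywords:** Bias reduction; Heavy tails; Product-limit estimator; Random truncation; Second-order parameter.

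**AMS 2010 Subject Classification:** 60F05, 62G30, 62G32.

## 1. Introduction

Consider $N$ independent copies, on a probability space $(\Omega,\mathcal A,\mathbf P)$, of a pair $(\mathbf X,\mathbf Y)$ of independent random variables (rv's) with continuous distribution functions (df's) $\mathbf F$ and $\mathbf G$. Only the pairs with $\mathbf X\le\mathbf Y$ are recorded, and we denote them by $(X_i,Y_i)$, $1\le i\le n$. Throughout, the tails $\overline{\mathbf F}:=1-\mathbf F$ and $\overline{\mathbf G}:=1-\mathbf G$ satisfy, for $x>0$,

$$
\lim_{t\to\infty}\frac{\overline{\mathbf F}(tx)}{\overline{\mathbf F}(t)}=x^{-1/\gamma_1},\qquad \lim_{t\to\infty}\frac{\overline{\mathbf G}(tx)}{\overline{\mathbf G}(t)}=x^{-1/\gamma_2},\qquad 0<\gamma_1<\gamma_2. \tag{1.1}
$$

For a df $H$, put $\mathbb U_H(t):=H^{\leftarrow}(1-1/t)$. The second-order parameter $\rho_1<0$ is defined by the condition

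$$
\lim_{t\to\infty}\frac{\mathbb U_{\mathbf F}(tx)/\mathbb U_{\mathbf F}(t)-x^{\gamma_1}}{\mathbf A_{\mathbf F}(t)}=x^{\gamma_1}\frac{x^{\rho_1}-1}{\rho_1},\qquad x>0, \tag{1.2}
$$

where $\mathbf A_{\mathbf F}$ is eventually of constant sign and $|\mathbf A_{\mathbf F}|$ is regularly varying with index $\rho_1$.

Given $n$, the recorded pairs are independent copies of a pair $(X,Y)$. With $p:=\mathbf P(\mathbf X\le\mathbf Y)$, the df $F^*$ of $X$ and the function $C(x):=\mathbf P(X\le x\le Y)$ are given by

$$
dF^*=p^{-1}\overline{\mathbf G}\,d\mathbf F,\qquad C=p^{-1}\mathbf F\,\overline{\mathbf G}. \tag{1.3}
$$

Let $\gamma:=\gamma_1\gamma_2/(\gamma_1+\gamma_2)$. By (1.1) and bounded convergence,

$$
\frac{p\overline F^*(t)}{\overline{\mathbf F}(t)\overline{\mathbf G}(t)}=\mathbf E\left[\frac{\overline{\mathbf G}(\mathbf X)}{\overline{\mathbf G}(t)}\,\Big|\,\mathbf X>t\right]\to\frac{\gamma}{\gamma_1}.
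$$

Hence $U:=\mathbb U_{F^*}$ is regularly varying with index $\gamma$ (see also Gardes and Stupfler, 2015). We set $\mathbf A_0(t):=\mathbf A_{\mathbf F}\big(1/\overline{\mathbf F}(U(t))\big)$.

The product-limit estimator of Woodroofe (1985) is

$$
\mathbf F_n(x):=\exp\Big\{-\sum_{j:X_j>x}\frac1{nC_n(X_j)}\Big\},\qquad C_n(x):=\frac1n\sum_{j=1}^n\mathbf 1(X_j\le x\le Y_j).
$$

It gives the weights $w_i:=\mathbf F_n(X_{n-i+1:n})/C_n(X_{n-i+1:n})$ to the upper order statistics. For $a>0$, define

$$
M_n^{(a)}(k):=\frac{\sum_{i=1}^k w_i\log^a(X_{n-i+1:n}/X_{n-k:n})}{\sum_{i=1}^k w_i},\qquad
Q_n^{(a)}:=\frac{M_n^{(a)}-\Gamma(a+1)(M_n^{(1)})^a}{M_n^{(2)}-2(M_n^{(1)})^2}.
$$

The statistic $M_n^{(1)}(k)$ is the tail index estimator of Benchaira et al. (2016). Fix $\alpha>0$ with $\alpha\ne1/2,1$, and put, for $r<0$,

$$
b_a(r):=\frac{(1-r)^{-a}-1}{r}-\frac a{1-r},\qquad s_\alpha(r):=\frac{b_{2\alpha}(r)\,b_2(r)}{b_{\alpha+1}^2(r)}.
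$$

Adapting the complete-data estimator of Gomes et al. (2002), Haouas et al. (2016) proposed

$$
\widehat\rho_1^{(\alpha)}:=s_\alpha^{\leftarrow}\big(S_n^{(\alpha)}\big),\qquad S_n^{(\alpha)}:=\frac{\Gamma^2(\alpha+2)}{2\Gamma(2\alpha+1)}\,\frac{Q_n^{(2\alpha)}(\upsilon)}{\big(Q_n^{(\alpha+1)}(\upsilon)\big)^2}, \tag{1.4}
$$

where $\upsilon=\upsilon_n$ is a sample fraction. From a consistent estimator $\widehat\rho_1$ of $\rho_1$, they also built the bias-reduced estimator

$$
\widehat\gamma_1:=M_n^{(1)}(k)+\frac{M_n^{(2)}(k)-2(M_n^{(1)}(k))^2}{2M_n^{(1)}(k)}\Big(1-\frac1{\widehat\rho_1}\Big). \tag{1.5}
$$

These statistics may be given any value where they are undefined, an event whose probability will tend to zero.

Their analysis of (1.4) rests on the weighted Gaussian approximation of the tail product-limit process. This is the main theorem of Benchaira et al. (2016), which in turn relies on a weighted approximation from Einmahl et al. (2006). Mancer et al. (2021) take the same route in a semiparametric model. Our aim is to show that no process needs to be approximated. We replace $w_i$ by $p/\overline{\mathbf G}(X_{n-i+1:n})$ and condition on the threshold, which makes $M_n^{(a)}$ a ratio of two means of independent rv's.

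Both steps have precedents. The closest is Lemma 1 of Worms and Worms (2016), where Lynden-Bell weights are replaced in this way for $a=1$ and a deterministic threshold. Their proof imports three uniform bounds, on $\mathbf F_n-\mathbf F$, $C_n-C$ and $C/C_n$, and they treat the denominator by a separate expansion of the cumulative hazard. We use only a binomial inequality and a variance computation, and the denominator is the case $a=0$. The binomial law of the risk set is a classical tool for truncated data (see Woodroofe, 1985; Stute and Wang, 2008). Conditioning on the threshold and centring there follows Segers (2001) for complete data and Bladt and Rodionov (2023) for censored data. The bias expansion is of the type given by Gomes et al. (2002), and the use of homogeneity is in the spirit of Deme et al. (2013).

Section 2 states the results and compares them with the original statement. They are proved in Section 3, with the help of four lemmas established in the Appendix. Only textbook facts are quoted without proof.

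## 2. Main results

The limit distribution of $\widehat\rho_1^{(\alpha)}$ involves a third-order condition, which we take in the form used by Haouas et al. (2016): for $x>0$,

$$
\lim_{t\to\infty}\frac1{\mathbf B_{\mathbf F}(t)}\left\{\frac{\mathbb U_{\mathbf F}(tx)/\mathbb U_{\mathbf F}(t)-x^{\gamma_1}}{\mathbf A_{\mathbf F}(t)}-x^{\gamma_1}\frac{x^{\rho_1}-1}{\rho_1}\right\}
=\frac{x^{\gamma_1}}{\rho_1}\left(\frac{x^{\rho_1+\beta_1}-1}{\rho_1+\beta_1}-\frac{x^{\rho_1}-1}{\rho_1}\right). \tag{2.1}
$$

Here $\mathbf B_{\mathbf F}$ is eventually of constant sign and $|\mathbf B_{\mathbf F}|$ is regularly varying with index $\beta_1<0$. Let $\mathbf B_0(t):=\mathbf B_{\mathbf F}\big(1/\overline{\mathbf F}(U(t))\big)$.

All the constants come from one linear form, acting on families $(y_a)$ indexed by $a$:

$$
\mathcal T[y_a]:=s_\alpha(\rho_1)\left(\frac{y_{2\alpha}}{b_{2\alpha}(\rho_1)}+\frac{y_2}{b_2(\rho_1)}-\frac{2y_{\alpha+1}}{b_{\alpha+1}(\rho_1)}\right).
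$$

This is the differential of $y_{2\alpha}y_2/y_{\alpha+1}^2$ at $y_a=b_a(\rho_1)$. The denominators are nonzero by Lemma 4.3. Put

$$
\kappa_a:=\frac{(1-2\rho_1)^{1-a}-2(1-\rho_1)^{1-a}+1}{2\rho_1^2},\qquad \chi_a:=\kappa_a-\frac{a(a-1)}{2(1-\rho_1)^2},
$$

$$
\eta_1:=\frac{\mathcal T[\chi_a]}{\gamma_1}-\frac{\mathcal T[b_a(2\rho_1)]}{\rho_1},\qquad \eta_2:=\frac{\mathcal T[b_a(\rho_1+\beta_1)]}{\rho_1},\qquad \xi:=\gamma\,\mathcal T[1-a],
$$

$$
g_a(y):=\frac{(y/\gamma_1)^a}{\Gamma(a+1)}-\frac{ay}{\gamma_1},\qquad g(y):=\gamma_1\mathcal T[g_a(y)]=:\tau_1y^{2\alpha}+\tau_2y^{\alpha+1}+\tau_3y^2+\tau_4y,
$$

and

$$
\Delta_\alpha(s):=\frac{\gamma\,g(\log s^{-\gamma})}{\gamma_1+\gamma_2}+\frac{\gamma^2g'(\log s^{-\gamma})}{\gamma_1}-\frac{\gamma_1\xi}{\gamma_1+\gamma_2}. \tag{2.2}
$$

**Theorem 2.1.** *Assume (1.1) and (1.2). Let $\upsilon=\upsilon_n$, where the integers $\upsilon_m$ satisfy $\upsilon_m\to\infty$, $\upsilon_m/m\to0$ and $\sqrt{\upsilon_m}\,|\mathbf A_0(m/\upsilon_m)|\to\infty$. Then the following hold as $N\to\infty$.*

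*(i) $\widehat\rho_1^{(\alpha)}\overset{\mathbf P}{\to}\rho_1$.*

*(ii) Suppose that (2.1) holds and that $\sqrt{\upsilon_m}\mathbf A_0^2(m/\upsilon_m)$ and $\sqrt{\upsilon_m}\mathbf A_0(m/\upsilon_m)\mathbf B_0(m/\upsilon_m)$ are bounded. Then there are standard Wiener processes $\mathbf W=\mathbf W_N$ on $(\Omega,\mathcal A,\mathbf P)$, not depending on $\alpha$, such that*

$$
\begin{aligned}
s_\alpha'(\rho_1)\sqrt\upsilon\,\mathbf A_0(n/\upsilon)\big(\widehat\rho_1^{(\alpha)}-\rho_1\big)
={}&\int_0^1s^{-\gamma/\gamma_2-1}\Delta_\alpha(s)\mathbf W(s)\,ds-\xi\mathbf W(1)\\
&+\eta_1\sqrt\upsilon\,\mathbf A_0^2(n/\upsilon)+\eta_2\sqrt\upsilon\,\mathbf A_0(n/\upsilon)\mathbf B_0(n/\upsilon)+o_{\mathbf P}(1).
\end{aligned}
$$

*Moreover, $s'_\alpha(\rho_1)\neq0$.*

*(iii) If, in addition, the two sequences in (ii) converge to $\lambda_1$ and $\lambda_2$ respectively, then*

$$
s_\alpha'(\rho_1)\sqrt\upsilon\,\mathbf A_0(n/\upsilon)\big(\widehat\rho_1^{(\alpha)}-\rho_1\big)\overset{\mathcal D}{\to}\mathcal N(\eta_1\lambda_1+\eta_2\lambda_2,\sigma_\alpha^2),
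$$

*where*

$$
\begin{aligned}
\sigma_\alpha^2&:=\int_0^1s^{-2\gamma/\gamma_2}\Big(\frac\gamma{\gamma_1}g(\log s^{-\gamma})-\xi\Big)^2ds\\
&=\int_0^1\!\!\int_0^1(st)^{-\gamma/\gamma_2-1}\min(s,t)\Delta_\alpha(s)\Delta_\alpha(t)\,ds\,dt-2\xi\int_0^1s^{-\gamma/\gamma_2}\Delta_\alpha(s)\,ds+\xi^2 .
\end{aligned}
$$

**Remark 2.1.** This is Theorem 2.1 of Haouas et al. (2016), without their second-order condition on $\mathbf G$ and with the following corrections to their arXiv text.

- The factor $s_\alpha'(\rho_1)$ appears in their version of (ii) but is missing from their version of (iii).
- Their $r_a$ should be $b_a(\rho_1)/b_2(\rho_1)$. Their $\tau_1,\tau_2,\tau_3$ then agree with ours.
- The coefficient $4$ in their $\tau_4$ should be $2$, and accordingly the coefficient $3$ in their $\xi$ should be $1$. As a check, (1.4) is invariant under $M_n^{(a)}\mapsto c^aM_n^{(a)}$. This forces $\int_0^\infty zg'(\gamma_1z)e^{-z}dz=0$, which determines $\tau_4$ from $\tau_1,\tau_2,\tau_3$.
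- Their $\eta_1$ lacks our second term, which arises because (2.1) concerns $\mathbb U_{\mathbf F}$ rather than $\log\mathbb U_{\mathbf F}$. This term equals $136/10125$ for $\alpha=2$ and $\rho_1=-1$.
- In their $\eta_2$, the leading factor should apply to all three terms, and the result should be multiplied by $\gamma_1\beta_1/\rho_1$.

**Remark 2.2.** The original statement writes a single $\mathbf W$, as is customary when the samples are redefined by a Skorokhod construction. That form follows from (ii): fix $\mathbf W$ and draw the $N$-th sample from its conditional law given $\mathbf W_N=\mathbf W$. If the samples are instead initial segments of one infinite sequence, dependence on $N$ is unavoidable. Indeed, by the Hewitt–Savage law, a limit in probability of symmetric statistics is constant.

The same argument gives the limit law of the bias-reduced estimator.

**Theorem 2.2.** *Assume (1.1), (1.2) and $\widehat\rho_1\overset{\mathbf P}{\to}\rho_1$. Let $k=k_n$, where $k_m\to\infty$, $k_m/m\to0$ and $\sqrt{k_m}\mathbf A_0(m/k_m)$ is bounded. Define $\mathbf D(s)$ by (2.2), with $g$ and $\xi$ replaced by*

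$$
\Psi(y):=\frac{\rho_1-1}{2\gamma_1\rho_1}y^2+\frac{2-\rho_1}{\rho_1}y\qquad\text{and}\qquad\mu:=\frac{\gamma}{\rho_1}.
$$

*Then there are standard Wiener processes $\mathbf W=\mathbf W_N$ such that*

$$
\sqrt k(\widehat\gamma_1-\gamma_1)=\int_0^1s^{-\gamma/\gamma_2-1}\mathbf D(s)\mathbf W(s)\,ds-\mu\mathbf W(1)+o_{\mathbf P}(1)\overset{\mathcal D}{\to}\mathcal N(0,\sigma_*^2),
$$

*where $\sigma_*^2:=\int_0^1s^{-2\gamma/\gamma_2}\big((\gamma/\gamma_1)\Psi(\log s^{-\gamma})-\mu\big)^2ds$.*

Here $\mathbf W$ is the process attached to the fraction $k$, and we make no joint assertion for $k$ and $\upsilon$. The constants agree with those of Haouas et al. (2016) once a superfluous $\gamma_1$ is deleted from their $\tau_6$ and $\mu$.

## 3. Proofs

The law of the recorded sample given $n=m$ does not depend on $N$, and $n\overset{\mathbf P}{\to}\infty$. We may therefore condition on $n$ and treat it as a deterministic integer tending to infinity. Let $Z$ be a standard exponential rv, and set

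$$
\theta:=\gamma/\gamma_2=\gamma_1/(\gamma_1+\gamma_2)<1/2,\qquad\text{so that}\qquad1-\theta=\gamma/\gamma_1 .
$$

The integral $\int f$ and the norm $\|f\|_2$ refer to Lebesgue measure on $(0,1)$.

We use two basic properties of a function $\phi$ that is regularly varying with index $r$ (de Haan and Ferreira, 2006, Theorem B.1.4 and Proposition B.1.9). First, $\phi(tx)/\phi(t)\to x^r$ locally uniformly in $x>0$. Second, for each $\epsilon>0$, Potter's bound $\phi(tx)/\phi(t)\le2x^{r+\epsilon}$ holds for all large $t$ and all $x\ge1$.

### 3.1. Proof of Theorem 2.1

**Step 1: reduction to independent rv's.** This step uses only (1.1), and applies to any $k\to\infty$ with $k/n\to0$. Put

$$
\widehat t:=1/\overline F^*(X_{n-k:n}),\qquad V_i:=\widehat t\;\overline F^*(X_{n-i+1:n}),\quad1\le i\le k.
$$

Since $F^*$ is continuous, the $\overline F^*(X_j)$ are independent and uniform. Hence $(V_1,\dots,V_k)$ is an ordered uniform sample independent of $\widehat t$, and $k\widehat t/n\overset{\mathbf P}{\to}1$. Almost surely, $X_{n-k:n}=U(\widehat t)$ and $X_{n-i+1:n}=U(\widehat t/V_i)$. For $f\in L^2(0,1)$, let

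$$
\nu_n(f):=\frac1{\sqrt k}\sum_{i=1}^k\Big(f(V_i)-\int f\Big),\qquad\text{so that}\qquad\mathbf E\,\nu_n^2(f)\le\|f\|_2^2. \tag{3.1}
$$

For $a\ge0$, define

$$
\varphi_{a,t}(s):=\frac{\overline{\mathbf G}(U(t))}{\overline{\mathbf G}(U(t/s))}\log^a\frac{U(t/s)}{U(t)},\qquad\varphi_a(s):=s^{-\theta}\log^as^{-\gamma}.
$$

The functions $U$ and $1/\overline{\mathbf G}(U)$ are regularly varying with indices $\gamma$ and $\theta$. Thus $\varphi_{a,t}\to\varphi_a$ pointwise, and by Potter's bound $\varphi_{a,t}(s)$ is dominated by a multiple of $s^{-\theta-\epsilon}(1-\log s)^a$. Since $\theta<1/2$,

$$
\|\varphi_{a,t}-\varphi_a\|_2\to0\quad\text{as }t\to\infty. \tag{3.2}
$$

Note that $\int\varphi_a=\gamma_1^a\Gamma(a+1)/(1-\theta)$. For uniform $s$, the rv $U(t/s)$ has the law of $X$ given $X>U(t)$. By (1.3), therefore,

$$
M^{(a)}(t):=\mathbf E\Big[\log^a\frac{\mathbf X}{U(t)}\,\Big|\,\mathbf X>U(t)\Big]=\frac{\int\varphi_{a,t}}{\int\varphi_{0,t}}\to\gamma_1^a\Gamma(a+1).
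$$

Applying Lemma 4.1 to the numerator and the denominator of $M_n^{(a)}(k)$, we get

$$
M_n^{(a)}(k)=\frac{\int\varphi_{a,\widehat t}+k^{-1/2}\{\nu_n(\varphi_{a,\widehat t})+o_{\mathbf P}(1)\}}{\int\varphi_{0,\widehat t}+k^{-1/2}\{\nu_n(\varphi_{0,\widehat t})+o_{\mathbf P}(1)\}}.
$$

By (3.1), used conditionally on $\widehat t$, and (3.2), we have $\nu_n(\varphi_{a,\widehat t})=\nu_n(\varphi_a)+o_{\mathbf P}(1)$. Hence

$$
\sqrt k\big(M_n^{(a)}(k)-M^{(a)}(\widehat t)\big)=(1-\theta)\,\nu_n\big(\varphi_a-\gamma_1^a\Gamma(a+1)\varphi_0\big)+o_{\mathbf P}(1). \tag{3.3}
$$

For a linear combination $\psi$ of positive powers, write

$$
f_\psi(s):=(1-\theta)s^{-\theta}\big\{\psi(\log s^{-\gamma})-\mathbf E\psi(\gamma_1Z)\big\}.
$$

This function is linear in $\psi$, is square integrable and has integral zero. The main term of (3.3) is $\nu_n(f_\psi)$ with $\psi(y)=y^a$. Now let

$$
D_n^{(a)}:=\frac{M_n^{(a)}(k)}{\gamma_1^a\Gamma(a+1)}-\Big(\frac{M_n^{(1)}(k)}{\gamma_1}\Big)^a,
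$$

and define $D^{(a)}(t)$ in the same way from $M^{(a)}(t)$ and $M^{(1)}(t)$. By (3.3) and the mean value theorem,

$$
\sqrt k\big(D_n^{(a)}-D^{(a)}(\widehat t)\big)=\nu_n(f_{g_a})+o_{\mathbf P}(1). \tag{3.4}
$$

**Step 2: consistency.** Take $k=\upsilon$ and write $A:=\mathbf A_0(n/k)$. As $|\mathbf A_0|$ is regularly varying, $\mathbf A_0(\widehat t)/A\overset{\mathbf P}{\to}1$. Put $\widehat b_a:=\gamma_1D_n^{(a)}/\mathbf A_0(\widehat t)$. The Gamma factors and the powers of $\gamma_1$ cancel in (1.4), leaving

$$
S_n^{(\alpha)}=\frac{D_n^{(2\alpha)}D_n^{(2)}}{\big(D_n^{(\alpha+1)}\big)^2}=\frac{\widehat b_{2\alpha}\,\widehat b_2}{\widehat b_{\alpha+1}^{\,2}}. \tag{3.5}
$$

The random normalization $\mathbf A_0(\widehat t)$ cancels exactly, so we shall need no rate for $\mathbf A_0(\widehat t)/A\to1$. By (3.4),

$$
\widehat b_a=\frac{\gamma_1D^{(a)}(\widehat t)}{\mathbf A_0(\widehat t)}+\frac{\gamma_1\nu_n(f_{g_a})+o_{\mathbf P}(1)}{\sqrt k\,A}. \tag{3.6}
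$$

The first term tends in probability to $b_a(\rho_1)$ by Lemma 4.2. The second tends to zero because $\sqrt k|A|\to\infty$. Thus $S_n^{(\alpha)}\overset{\mathbf P}{\to}s_\alpha(\rho_1)$. By Lemma 4.3, $s_\alpha$ is a diffeomorphism of $(-\infty,0)$ onto an open interval, and (i) follows.

**Step 3: normality and the Wiener representation.** Under the assumptions of (ii), write $B:=\mathbf B_0(n/k)$, so that $\mathbf B_0(\widehat t)/B\overset{\mathbf P}{\to}1$ as well. Inserting the second part of Lemma 4.2 into (3.6) gives

$$
\sqrt kA\big(\widehat b_a-b_a(\rho_1)\big)=\gamma_1\nu_n(f_{g_a})+\Big(\frac{\chi_a}{\gamma_1}-d_a(\rho_1)\Big)\sqrt kA^2+d_a(\beta_1)\sqrt kAB+o_{\mathbf P}(1),
$$

where $d_a(r):=\{b_a(\rho_1+r)-b_a(\rho_1)\}/\rho_1$. The right-hand side is $O_{\mathbf P}(1)$. We apply the delta method to (3.5) and then to $s_\alpha^{\leftarrow}$. Since $\mathcal T[b_a(\rho_1)]=0$, the result is

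$$
s_\alpha'(\rho_1)\sqrt kA\big(\widehat\rho_1^{(\alpha)}-\rho_1\big)=\nu_n(f_g)+\eta_1\sqrt kA^2+\eta_2\sqrt kAB+o_{\mathbf P}(1). \tag{3.7}
$$

Since $\mathbf Eg_a(\gamma_1Z)=1-a$, we have $f_g(s)=s^{-\theta}\{(1-\theta)g(\log s^{-\gamma})-\xi\}$. The central limit theorem now gives (iii), with $\sigma_\alpha^2=\|f_g\|_2^2$.

By Lemma 4.4, $\nu_n(f_g)=\int_0^1f_g\,d\mathbf W+o_{\mathbf P}(1)$. The function $f_g$ is absolutely continuous on each interval $[\epsilon,1]$, with $f_g(1)=-\xi$ and $f_g'(s)=-s^{-\theta-1}\Delta_\alpha(s)$. As $\theta<1/2$, we also have $\sqrt\epsilon f_g(\epsilon)\to0$ and $\int_0^1\sqrt s\,|f_g'(s)|\,ds<\infty$. Integrating by parts on $[\epsilon,1]$ and letting $\epsilon\downarrow0$ yields

$$
\int_0^1f_g\,d\mathbf W=\int_0^1s^{-\theta-1}\Delta_\alpha(s)\mathbf W(s)\,ds-\xi\mathbf W(1). \tag{3.8}
$$

Together with (3.7), this proves (ii). Taking variances in (3.8) gives the second expression for $\sigma_\alpha^2$. $\square$

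### 3.2. Proof of Theorem 2.2

Let $A:=\mathbf A_0(n/k)$ and $\iota(y):=y$. Since $\sqrt kA$ is bounded, (3.3), (3.4) and Lemma 4.2 give

$$
\sqrt k\big(M_n^{(1)}-\gamma_1\big)=\nu_n(f_\iota)+\frac{\sqrt kA}{1-\rho_1}+o_{\mathbf P}(1),\qquad
\sqrt kD_n^{(2)}=\nu_n(f_{g_2})+\frac{\rho_1\sqrt kA}{\gamma_1(1-\rho_1)^2}+o_{\mathbf P}(1).
$$

By (1.5), $\widehat\gamma_1=M_n^{(1)}+\gamma_1^2(1-1/\widehat\rho_1)D_n^{(2)}/M_n^{(1)}$, so the terms in $\sqrt kA$ cancel. As $\Psi=\iota+\gamma_1(1-1/\rho_1)g_2$, we obtain $\sqrt k(\widehat\gamma_1-\gamma_1)=\nu_n(f_\Psi)+o_{\mathbf P}(1)$. Finally, $(1-\theta)\mathbf E\Psi(\gamma_1Z)=\mu$, and we conclude by Lemma 4.4 and the integration by parts used for (3.8). $\square$

## 4. Appendix

**Lemma 4.1.** *Assume (1.1), $k\to\infty$ and $k/n\to0$. Then, for every $a\ge0$,*

$$
\frac{\overline{\mathbf G}(X_{n-k:n})}{pk}\sum_{i=1}^kw_i\log^a\frac{X_{n-i+1:n}}{X_{n-k:n}}=\frac1k\sum_{i=1}^k\varphi_{a,\widehat t}(V_i)+o_{\mathbf P}(k^{-1/2}).
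$$

*Proof.* Let $t:=n/(2k)$, $u:=U(t)$ and $c:=\overline{\mathbf G}(u)/p$. For a possibly random function $\psi$, put

$$
\Pi(\psi):=\frac ck\sum_{i:X_i>u}|\psi(X_i)|\log^a\frac{X_i}u .
$$

With probability tending to one, $X_{n-k:n}\ge u$. On that event, since $\mathbf F/C=p/\overline{\mathbf G}$, the error in the lemma is at most

$$
\Pi\Big(\frac{\mathbf F_n}{C_n}-\frac{\mathbf F}C\Big)\le\Pi\Big(\frac1{C_n}-\frac1C\Big)+\Pi\Big(\frac{\Lambda_n-\Lambda}C\Big), \tag{4.1}
$$

where $\Lambda_n:=-\log\mathbf F_n\ge0$ and $\Lambda:=-\log\mathbf F\ge0$.

For large $n$ and $x\ge u$, we have $1\le c/C(x)\le2\overline{\mathbf G}(u)/\overline{\mathbf G}(x)$. Hence, by (3.2), for $0\le r\le2$,

$$
\frac nk\int_u^\infty\Big(\frac c{C(x)}\Big)^r\log^a\frac xu\,dF^*(x)\le8\|\varphi_{a/2,t}\|_2^2=O(1). \tag{4.2}
$$

The case $a=0$, $r=2$ shows that $J:=\int_u^\infty C^{-2}dF^*$ is the tail of a convergent integral, so $J=O(1)$. Also $2k/n=\overline F^*(u)\le c\,\overline{\mathbf F}(u)$, so $k=o(nc)$.

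Condition on $X_i=x>u$ and let $q:=C(x)$. Then $nC_n(X_i)-1$ is binomial with parameters $n-1$ and $q$. Equivalently, $nC_n(X_i)$ equals $j$ with probability $j\,\mathbf P(\mathsf B=j)/(nq)$, where $\mathsf B$ is binomial with parameters $n$ and $q$. This gives the key inequality

$$
\mathbf E\left[\Big|\frac1{C_n(X_i)}-\frac1q\Big|\;\middle|\;X_i=x\right]=\sum_{j=1}^n\frac{|nq-j|}{nq^2}\,\mathbf P(\mathsf B=j)\le\frac{\sqrt{\operatorname{Var}\mathsf B}}{nq^2}\le\frac1{\sqrt n\,q^{3/2}}. \tag{4.3}
$$

By (4.3) and (4.2) with $r=3/2$, the first term on the right of (4.1) has mean $O((nc)^{-1/2})=o(k^{-1/2})$.

For the second term, let $\widetilde\Lambda_n(x):=n^{-1}\sum_{j:X_j>x}1/C(X_j)$. By (4.3) again, and $C\le1$,

$$
\mathbf E\sup_{x\ge u}|\Lambda_n(x)-\widetilde\Lambda_n(x)|\le\frac1n\,\mathbf E\sum_{j:X_j>u}\Big|\frac1{C_n(X_j)}-\frac1{C(X_j)}\Big|\le\frac J{\sqrt n}.
$$

Given $X_i=x>u$, the rv $n\widetilde\Lambda_n(x)$ is a sum of $n-1$ independent terms. Each has mean $\int_x^\infty dF^*/C=\Lambda(x)$, by (1.3), and second moment at most $J$. Hence

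$$
\mathbf E\big[(\widetilde\Lambda_n(x)-\Lambda(x))^2\mid X_i=x\big]\le\frac{(n-1)J+\Lambda^2(x)}{n^2}\le\frac Jn .
$$

Since $\mathbf E\,\Pi(1/C)=O(1)$ by (4.2), these two bounds show that the second term on the right of (4.1) is $O_{\mathbf P}(n^{-1/2})=o_{\mathbf P}(k^{-1/2})$. $\square$

**Lemma 4.2.** *Assume (1.1) and (1.2), and let $a>0$. As $t\to\infty$,*

$$
\frac{M^{(1)}(t)-\gamma_1}{\mathbf A_0(t)}\to\frac1{1-\rho_1},\qquad\frac{\gamma_1D^{(a)}(t)}{\mathbf A_0(t)}\to b_a(\rho_1).
$$

*If (2.1) also holds, then*

$$
\frac{\gamma_1D^{(a)}(t)}{\mathbf A_0(t)}=b_a(\rho_1)+\Big(\frac{\chi_a}{\gamma_1}-d_a(\rho_1)\Big)\mathbf A_0(t)+d_a(\beta_1)\mathbf B_0(t)+o\big(|\mathbf A_0(t)|+|\mathbf B_0(t)|\big).
$$

*Proof.* Write $A:=\mathbf A_0(t)$, $B:=\mathbf B_0(t)$ and $t':=1/\overline{\mathbf F}(U(t))$. Set

$$
h_r(z):=\frac{e^{rz}-1}r,\qquad h:=h_{\rho_1},\qquad H_r:=\frac{h_{\rho_1+r}-h}{\rho_1},\qquad R(z):=e^{-\gamma_1z}\frac{\mathbb U_{\mathbf F}(t'e^z)}{\mathbb U_{\mathbf F}(t')}-1.
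$$

Conditions (1.2) and (2.1) say, respectively, that

$$
R=Ah+o(A)\qquad\text{and}\qquad R=Ah+ABH_{\beta_1}+o(AB). \tag{4.4}
$$

These are the first- and second-order conditions of extended regular variation for $\pm x^{-\gamma_1}\mathbb U_{\mathbf F}(x)$. As $\rho_1,\beta_1<0$, Drees' inequalities (de Haan and Ferreira, 2006, Theorems B.2.18 and B.3.10) give the following, uniformly in $z\ge0$: in the first case $R$ is within $o(A)$ of a multiple of $h$, and in the second it is within $o(AB)$ of a linear combination of $h$ and $h_{\rho_1+\beta_1}$. Pointwise convergence in a finite-dimensional space of bounded functions is uniform. Hence (4.4) itself holds uniformly in $z\ge0$.

For $x<U(t)$ we have $F^*(x)<F^*(U(t))$, and so $\mathbf F(x)<\mathbf F(U(t))$ by (1.3). Thus $U(t)=\mathbb U_{\mathbf F}(t')$, and

$$
M^{(a)}(t)=\gamma_1^a\,\mathbf E\ell^a(Z),\qquad\ell(z):=z+\gamma_1^{-1}\log(1+R(z))\ge0.
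$$

Let $\varepsilon:=A/\gamma_1$, $y(z):=z+\varepsilon h(z)$ and $\omega:=\ell-y$. Under (1.2), $\|\omega\|_\infty=o(A)$. Under (2.1), since $h^2/2=H_{\rho_1}$, we have uniformly

$$
\omega=\varepsilon\,(BH_{\beta_1}-AH_{\rho_1})+o(A^2+|AB|). \tag{4.5}
$$

As $0\le h(z)\le z$, we have $z/2\le y\le2z$ for large $t$, and Taylor's formula gives

$$
y^a=z^a+a\varepsilon z^{a-1}h+\tfrac12a(a-1)\varepsilon^2z^{a-2}h^2+O(|\varepsilon|^3z^a).
$$

Moreover, $|\ell^a-y^a|\le K(1+z^{a-1})\|\omega\|_\infty$ for a constant $K$. For $a>1$ this is the mean value theorem. For $a\le1$ it follows from $|x^a-1|\le|x-1|$ with $x=\ell/y\ge0$. Dominated convergence therefore yields

$$
\mathbf E[\ell^a(Z)-y^a(Z)]=a\,\mathbf E[Z^{a-1}\omega(Z)]+o(\|\omega\|_\infty).
$$

An integration by parts shows that $(a-1)\mathbf E[Z^{a-2}h^2(Z)]=2\Gamma(a)\kappa_a$. Altogether,

$$
\frac{M^{(a)}(t)}{\gamma_1^a\Gamma(a+1)}=1+\frac{\mathbf E[Z^{a-1}(\varepsilon h+\omega)(Z)]}{\Gamma(a)}+\kappa_a\varepsilon^2+o(\varepsilon^2+\|\omega\|_\infty).
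$$

For $a=1$ we have exactly $M^{(1)}(t)/\gamma_1=1+\mathbf E(\varepsilon h+\omega)(Z)$, with $\mathbf Eh(Z)=1/(1-\rho_1)$. This gives the first limit. Expanding the $a$-th power of this identity and subtracting, we get

$$
D^{(a)}(t)=\mathcal E_a(\varepsilon h+\omega)+\chi_a\varepsilon^2+o(\varepsilon^2+\|\omega\|_\infty),\qquad\mathcal E_a(\psi):=\mathbf E\Big[\Big(\frac{Z^{a-1}}{\Gamma(a)}-a\Big)\psi(Z)\Big].
$$

Since $\mathbf E[Z^{a-1}e^{rZ}]=\Gamma(a)(1-r)^{-a}$, we have $\mathcal E_a(h_r)=b_a(r)$ and $\mathcal E_a(H_r)=d_a(r)$. The remaining claims follow from $\|\omega\|_\infty=o(A)$ and from (4.5), respectively. $\square$

The monotonicity of $s_\alpha$ goes back to Gomes et al. (2002). The delta method needs a nonvanishing derivative, which we deduce from a classical moment inequality of reliability theory (Barlow and Proschan, 1975), reproved below.

**Lemma 4.3.** *Let $r<0$. Then $b_a(r)\ne0$ for $a>0$, $a\ne1$, and $s_\alpha'(r)\ne0$.*

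*Proof.* Let $v:=\log(1-r)>0$ and $I(a):=\int_0^v(1-e^{z-v})e^{-az}dz>0$. Direct integration gives

$$
r\,b_a(r)=e^{-av}-1-a(e^{-v}-1)=a(a-1)I(a),\qquad\partial_vI(a)=1-e^{-v}-aI(a).
$$

The first claim follows, and

$$
\frac d{dv}\log|s_\alpha|=(1-e^{-v})\Big(\frac1{I(2\alpha)}+\frac1{I(2)}-\frac2{I(\alpha+1)}\Big).
$$

As $\alpha+1$ is the midpoint of the distinct points $2\alpha$ and $2$, it suffices to show that $1/I$ is strictly convex in $a$. We have $(1/I)''=\{2(\mathbf E\zeta)^2-\mathbf E\zeta^2\}/I$, where $\zeta$ has density $\pi(z):=(1-e^{z-v})_+e^{-az}/I(a)$, $z>0$.

For $0<y<v$, the ratio $\pi(y+z)/\pi(z)$ is nonincreasing in $z\in(0,v)$. Hence $\zeta-y$ given $\zeta>y$ is stochastically smaller than $\zeta$, that is,

$$
\mathbf P(\zeta>y+z)\le\mathbf P(\zeta>y)\,\mathbf P(\zeta>z).
$$

The inequality is strict when $y,z<v<y+z$. Integrating over $y,z\in(0,v)$ gives $\mathbf E\zeta^2/2<(\mathbf E\zeta)^2$. $\square$

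The last lemma serves only to express the limit through a Wiener process. Consistency and asymptotic normality do not depend on it.

**Lemma 4.4.** *There are standard Wiener processes $\mathbf W=\mathbf W_N$ on $(\Omega,\mathcal A,\mathbf P)$ such that $\nu_n(f)=\int_0^1f\,d\mathbf W+o_{\mathbf P}(1)$ for every $f\in L^2(0,1)$ with $\int f=0$.*

*Proof.* We use two facts about random elements of Polish spaces (Kallenberg, 2002, Theorems 4.30 and 6.10).

- *Skorokhod's theorem:* a sequence converging in law has copies that converge almost surely.
- *The transfer theorem:* if $\Xi$ has the law of $\Xi'$ and $W'$ is defined jointly with $\Xi'$, then some measurable function $W$ of $\Xi$ and an independent uniform rv satisfies $(\Xi,W)\overset{\mathcal D}{=}(\Xi',W')$.

Let $(f_j)$ be dense among the functions considered. By the multivariate central limit theorem, $\Xi_n:=(\nu_n(f_j))_j$ converges in law in $\mathbb R^{\mathbb N}$ to $(\int_0^1f_j\,dW)_j$, where $W$ is a Wiener process. By the two facts, some probability space carries copies $\Xi_n'$ of $\Xi_n$ and a Wiener process $W'$ with $\Xi_n'\to(\int_0^1f_j\,dW')_j$ almost surely.

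The rv $\widehat t$ has a continuous law and is independent of $\Xi_n$, so it supplies the uniform rv needed for a transfer back to $\Omega$. We obtain a function $\mathbf W$ of the sample with $(\Xi_n,\mathbf W)\overset{\mathcal D}{=}(\Xi_n',W')$. The claim then holds for each $f_j$, and it extends to all $f$ by (3.1) and the isometry of the Wiener integral.

For the finitely many $m$ at which the sample fraction is not in $[1,m)$, take any Wiener process on the atomless event $\{n=m\}$. Then $\mathbf W$ is a Wiener process given each value of $n$, and hence unconditionally. $\square$
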